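# Untrained ReLU Layers Raise Fisher's Discriminant Ratio Once and Deepen Neural Collapse at Every Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay is a main ingredient of long-tailed recognition, and its benefit has been traced to a higher Fisher's discriminant ratio (FDR) of the learned features. These features have an unexplained property: one untrained ReLU layer raises their FDR further, while more such layers lower it. We derive an exact law for the FDR after any fixed number of random layers as the number of classes grows. The law allows imbalanced classes of unequal spread and does not assume Gaussian features. It shows that a random layer adds a ridge to the within-class scatter and gains a fixed amount of FDR for each dimension that the features leave unused. Under neural collapse, weight decay leaves dimensions unused. For isotropic, nearly collapsed features, the FDR rises when they occupy less than about 56% of the width and falls above that threshold, and a single layer is the best depth. In contrast, the standard neural collapse metric improves at every sufficiently wide untrained layer. With batch normalization and nearly collapsed inputs, it decays geometrically with ratio $(\pi/(2\pi-2))^2\approx0.538$.

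## 1 Introduction

In long-tailed recognition (LTR), a classifier must separate many classes, most of which are rare. Weight balancing (Alshammari et al., 2022) does this well with little more than tuned weight decay (WD). Hasegawa & Sato (2024) attributed the success of its first training stage to an increase in the Fisher's discriminant ratio (FDR) of the features.

One of their findings has had no theoretical account. They passed learned features through randomly initialized linear layers with ReLU. For a five-layer perceptron trained with WD, the FDR after zero to three random layers was $610$, $2470$, $2340$, and $1600$. Without WD it was $244$, $237$, $217$, and $196$. ResNets trained with WD also gained at the first random layer, on both balanced and long-tailed data.

This is surprising, since a random layer sees no labels and is expected to work against neural collapse (NC) (Beaglehole et al., 2024). It also matters beyond LTR. Layerwise gains in class separation are commonly read as evidence of feature learning, and this reading requires knowing what happens without learning.

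**Contribution.** We determine how untrained layers change the class separation of clustered features with many classes.

- The first untrained layer:
  - It transforms the FDR by an exact law, which can be iterated to any fixed depth (Theorem 1 in Sec. 4.1).
  - Under NC, WD leaves feature dimensions unused (Proposition 1 in Sec. 4.2). The layer converts them into FDR, with a sharp threshold between gain and loss (Theorem 2 in Sec. 4.3).
- Later untrained layers:
  - Under an explicit condition on the input, they fall short of the first layer's FDR (Theorem 3 in Sec. 5.1).
  - Each of them still improves the NC metric of Papyan et al. (2020) (Theorem 4 in Sec. 5.2).

## 2 Related Work

Zarka et al. (2021) showed that maps with a linear inverse, such as ReLU applied to a sign-invariant frame, cannot lower the FDR. Independent random weights lack this structure. Dirksen et al. (2022) and Liu & Yang (2026) bounded the width at which random layers make classes linearly separable. Random expansions were also studied for clustered stimuli (Babadi & Sompolinsky, 2014), pretrained features (McDonnell et al., 2023), and two-class Fisher ratios (Pham et al., 2026). To our knowledge, none of these works determines the many-class FDR or its dependence on depth.

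He & Su (2023) observed that the NC metric decays geometrically through trained networks, which they called the law of equi-separation. Wang et al. (2023) and Gawade et al. (2026) derived such decay from feature learning in linear networks. Beaglehole et al. (2024) argued from the kernel of Cho & Saul (2009) that random features should not reduce within-class variability. Kothapalli & Tirer (2025) analyzed a ratio of traces for such kernels. We find that this ratio does worsen, but that it does not predict the other measures.

Our proofs build on kernel linearization (El Karoui, 2010) and on leave-one-out analysis of concentrated neurons (Louart et al., 2018). The effective ridge of random features appears in Jacot et al. (2020). Deterministic equivalents for deep random networks (Fan & Wang, 2020; Schröder et al., 2023; Bosch et al., 2023) treat nearly orthogonal inputs, for which the nonlinearity acts as noise. Liao & Couillet (2018) treat a fixed number of weakly separated classes. In our setting, samples of one class are strongly correlated, and part of the nonlinearity becomes signal.

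## 3 Preliminaries

Let $g\in\mathbb R^d$ be a feature with label $y\in\{1,\dots,C\}$. All limits are taken as $C\to\infty$, and $d$ may depend on $C$ arbitrarily. Write $p_k=\mathbb P(y=k)$, and let $\rho=\max_kp_k/\min_kp_k$ be the imbalance factor. With $\mu=\mathbb Eg$, $\mu_k=\mathbb E[g\mid y=k]$, and $u=g-\mu$, define

$$S_B=\mathbb E(\mu_y-\mu)(\mu_y-\mu)^\top,\qquad S_W=\mathbb E(g-\mu_y)(g-\mu_y)^\top,\qquad S=S_B+S_W .$$

We study three measures of separation:

$$\mathrm{FDR}=\operatorname{Tr}(S_W^{-1}S_B),\qquad \mathrm{NC1}=\operatorname{Tr}(S_WS_B^\dagger),\qquad \text{trace ratio}=\operatorname{Tr}S_B/\operatorname{Tr}S_W .$$

The FDR is computed on the range of $S$ and is infinite if $S_W$ is singular there. Better separation means a larger FDR, a smaller NC1, and a larger trace ratio.

We write $X=\tilde O(a)$ if, for all $\eta,D>0$ and large $C$, we have $|X|\le C^\eta a$ with probability at least $1-C^{-D}$ over the random weights. For deterministic $X$ this means $|X|\le C^{o(1)}a$. A function of the samples is $\tilde O_*(a)$ if its $L^p$ norm over the samples is $\tilde O(a)$ for every fixed $p$.

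**Regular features.** Let $(g',y')$ be an independent copy of $(g,y)$. Let $e=\mu/\|\mu\|$, with $e=0$ if $\mu=0$. We call the features *regular* if there are $c_1,\dots,c_C\in[0,1]$ such that:

- (R1) $\rho=\tilde O(1)$ and $\|S\|_{\rm op}=\tilde O(1/C)$.
- (R2) Each of $\|u\|^2-1$, $\langle e,u\rangle$, and $\langle u,u'\rangle-c_y\mathbf 1[y=y']$ is $\tilde O_*(C^{-1/2})$.
- (R3) $\|\mu\|^2\to\nu<\infty$, and $c_y$ converges in distribution to a random variable $c$ with $0<c<1$.

Thus centered features have cosine similarity about $c_k$ within class $k$ and about zero across classes. Tail classes may be more spread out than head classes. The number $\nu$ measures the cone effect (Liang et al., 2022). One example has orthogonal class means with $\|\mu_k\|^2=c_k$ and noise $\mathcal N(0,\Sigma_k)$, where $\operatorname{Tr}\Sigma_k=1-c_k$ and $\max_k\|\Sigma_k\|_{\rm op}=\tilde O(1/C)$. Centering preserves regularity.

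**Untrained layers.** A *plain layer* of width $m$ maps $g$ to $(mZ)^{-1/2}\operatorname{ReLU}(Ag)$, where $A$ has independent standard Gaussian entries. A *centered layer* applies this map to $g-\mu$, so its input has $\nu=0$. Our results for centered layers also hold with batch normalization (BN); see Appendix A.7. The constant $Z$, defined next, affects none of the three measures.

For standard Gaussians $U,U'$ with correlation $x$, put

$$k_\beta(x)=Z^{-1}\operatorname{Cov}\big(\operatorname{ReLU}(\beta+U),\operatorname{ReLU}(\beta+U')\big).$$

Here $\beta\sim\mathcal N(0,\|\mu\|^2)$ is the offset of a neuron, and $Z$ is chosen so that $\mathbb E_\beta k_\beta(1)=1$. Limit formulas use $\nu$ in place of $\|\mu\|^2$. Differentiating twice in $x$ gives $k_\beta(x)=\kappa_\beta x+n_\beta(x)$, where

$$\kappa_\beta=\frac{\Phi(\beta)^2}{Z},\qquad n_\beta(x)=\int_0^x\frac{(x-s)\,e^{-\beta^2/(1+s)}}{2\pi Z\sqrt{1-s^2}}\,ds, \tag{1}$$

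and $\Phi$ is the Gaussian distribution function. We split the nonlinear variance $n_\beta(1)$ into between-class and within-class parts:

$$b_\beta=\mathbb E_c\,n_\beta(c),\qquad w_\beta=n_\beta(1)-b_\beta,\qquad\theta_\beta=b_\beta/w_\beta,\qquad \theta=\theta_0 .$$

**Ridge profiles.** For $z>0$, let

$$F(z)=\lim\tfrac1m\operatorname{Tr}\big[S_B(S_W+\tfrac zmI)^{-1}\big],\qquad Q(z)=\lim\tfrac1m\operatorname{Tr}\big[S_W(S_W+\tfrac zmI)^{-1}\big].$$

In Theorems 1–3 we assume that these limits exist for the input, as they always do along a subsequence. The function $F$ is the ridge-regularized FDR per neuron, and $Q$ is the fraction of the width occupied by within-class variation. A superscript $+$ refers to the output of one layer, and an index $l$ to the output of $l$ independent layers of width $m$.

## 4 Role of the first untrained layer

We first state the law for one layer and then apply it to features learned with WD. Proofs are in Appendix A.

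### 4.1 An untrained layer adds a ridge and fills the unused dimensions

**Theorem 1.** *Let the input of a plain layer be regular, and let $C\le m\le C^{3/2-\eta}$ for some $\eta>0$. Almost surely the output is regular, with*

$$c^+=\mathbb E_\beta k_\beta(c),\qquad \nu^+=Z^{-1}\mathbb E_\beta\big(\mathbb E_U\operatorname{ReLU}(\beta+U)\big)^2 .$$

*For every $z>0$, its ridge profiles are*

$$F^+(z)=F(t)+\mathbb E_\beta\frac{b_\beta}{z+w_\beta+\kappa_\beta tQ(t)},\qquad Q^+(z)=Q(t)+\mathbb E_\beta\frac{w_\beta}{z+w_\beta+\kappa_\beta tQ(t)}, \tag{2}$$

*where $t=t(z)$ is the unique positive solution of*

$$\mathbb E_\beta\frac{\kappa_\beta t}{z+w_\beta+\kappa_\beta tQ(t)}=1 . \tag{3}$$

*If $\nu=0$, then $S_W^+$ is invertible for large $C$, and (2) and (3) also hold at $z=0$. In particular,*

$$\frac{\mathrm{FDR}^+}{m}\to F(t)+\theta\,\big(1-Q(t)\big),\qquad\text{where }\ \kappa_0t\,\big(1-Q(t)\big)=w_0 . \tag{4}$$

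The output satisfies the hypotheses again, so the theorem determines every depth. The class imbalance enters only through $F$, $Q$, $\nu$, and the distribution of $c$.

The two terms of (4) are a loss and a gain. The original FDR is reduced by a ridge $t/m$. In exchange, each of the $m(1-Q(t))$ unused dimensions contributes $\theta$. For constant $c$,

$$\theta=\frac{\sqrt{1-c^2}+c\arcsin c-1}{\pi/2-\sqrt{1-c^2}-c\arcsin c}\ \sim\ \frac{1-2/\pi}{1-c}\qquad(c\to1).$$

The gain arises because the nonlinear part of the kernel is close to $n_\beta(c_y)\mathbf 1[y=y']$. The layer therefore behaves as if it added a random codeword for each class, together with white noise.

### 4.2 WD leaves dimensions unused

For ReLU features, NC means that training features collapse to pairwise orthogonal class means, even under imbalance (Dang et al., 2024). With WD, this also restricts the features of unseen inputs. The following observation is a version of the low-rank bias associated with NC (Rangamani et al., 2023).

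**Proposition 1.** *Let $g(x)=(\operatorname{ReLU}\langle \mathbf v_i,\varphi(x)\rangle)_{i\le d}$ for any map $\varphi$. Suppose that $(\mathbf v_i)$ locally minimizes a function of the training features plus $\frac\lambda2\sum_i\|\mathbf v_i\|^2$, with $\lambda>0$. If every training feature equals its class mean and these means are pairwise orthogonal, then $g(x)$ lies in their span for every input $x$.*

Test features then occupy at most $C$ dimensions, however wide the network is.

### 4.3 Unused dimensions are converted into FDR

**Theorem 2.** *In the setting of Theorem 1, suppose that $u$ lies in a subspace of dimension $r$.*

*(a) If $\nu=0$, then $\mathrm{FDR}^+\ge\theta(m-r)-o(m)$ almost surely. If $r=o(m)$, then $\mathrm{FDR}^+\ge(\mathbb E_\beta\theta_\beta-o(1))m$ for any $\nu$. The constant $\mathbb E_\beta\theta_\beta$ is positive and strictly decreasing in $\nu$.*

*(b) Suppose that $\nu=0$, that $S_W$ is a multiple of the identity on the subspace, and that $r/m\to\alpha\in(0,\infty)$. Put*

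$$\vartheta=\theta\,\frac{1-\mathbb Ec}{\mathbb Ec},\qquad\omega=\frac{w_0}{\kappa_0(1-\mathbb Ec)},\qquad\alpha_*=\frac{x_*+\vartheta}{x_*+1},$$

*where $x_*$ is the positive root of $\omega x^2+\vartheta\omega x=\vartheta$. Then $\alpha_*<1$. The almost sure limit of $\mathrm{FDR}^+/\mathrm{FDR}$ is greater than one if $\alpha<\alpha_*$ and less than one if $\alpha>\alpha_*$. For constant $c\to1$, we have $\alpha_*\to0.560\ldots$*

Isotropic features that fill the width therefore always lose FDR. Isotropic features in $C$ dimensions, as in Proposition 1, gain a factor of order $m/C$. This reproduces the contrast that Hasegawa & Sato (2024) found between training with and without WD.

The gain need not reflect better accuracy. For Gaussian classes with a common covariance, the Bayes classifier is already affine, and no layer can improve on it.

## 5 Role of later untrained layers

The trace ratio converges to $\mathbb Ec/(1-\mathbb Ec)$. Since $c^+<c$ by Lemma 3, it worsens at every layer. The other two measures behave differently.

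### 5.1 FDR is raised only once

**Theorem 3.** *In the setting of Theorem 1, suppose that the input has $\nu=0$ and that $F_0-\theta Q_0$ is nonincreasing, where $\theta$ belongs to the first layer. The following hold almost surely.*

*(a) For centered layers, $\lim_C\mathrm{FDR}_l/m$ is strictly decreasing in $l\ge1$ and tends to zero as $l\to\infty$.*

*(b) For any sequence of plain and centered layers and every $l\ge2$, we have $\sup_{z>0}F_l(z)<\lim_C\mathrm{FDR}_1/m$.*

The first layer spreads the within-class variation over all $m$ dimensions. Later layers can only replace these dimensions by new ones with a smaller value of $\theta$.

The hypothesis holds if $\operatorname{Tr}\Pi S_B\ge\theta\operatorname{Tr}\Pi S_W$ for every eigenprojection $\Pi$ of $S_W$. In particular, it holds in Theorem 2(b). It cannot be dropped. If $m\gg C$ and almost all of the noise is spread over far more than $m$ irrelevant directions, one can have $F_0=0$ and $Q_0(z)=(1-c)/z$. Formula (2) then shows that a second centered layer multiplies the FDR by about $1.22$ as $c\to1$.

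### 5.2 Is training necessary for equi-separation?

**Theorem 4.** *Let the input be regular with all $c_k$ equal to a constant $c$, and let $\|\mu_j-\mu_k\|^2=2c$ for $j\ne k$. Suppose that $\mathrm{NC1}_0\ge C^{1-o(1)}$ and $C^{1+\eta}\le m\le C^{O(1)}$ for some $\eta>0$. For any sequence of plain and centered layers and every $l\ge1$, almost surely*

$$\frac{\mathrm{NC1}_l}{\mathrm{NC1}_{l-1}}\to\left(\frac{\bar\kappa\,c^{(l-1)}}{\bar\kappa\,c^{(l-1)}+\bar b}\right)^2<1 .$$

*Here $\bar\kappa=\mathbb E_\beta\kappa_\beta$ and $\bar b=\mathbb E_\beta b_\beta$ belong to layer $l$, and $c^{(l)}$ is the value of $c$ after $l$ layers. For centered layers,*

$$\frac{\mathrm{NC1}_l}{\mathrm{NC1}_0}\to\Big(\frac{\pi}{2\pi-2}\Big)^{2l}\Big(\frac{c}{c^{(l)}}\Big)^2,\qquad 1-c^{(l)}\le\Big(\frac{\pi}{\pi-1}\Big)^l(1-c).$$

The condition on the means says that they form a regular simplex, as in NC. The condition on $\mathrm{NC1}_0$ holds whenever a constant fraction of $\operatorname{Tr}S_W$ lies in the range of $S_B$.

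For nearly collapsed inputs, NC1 thus shrinks by a factor of about $0.538$ per layer, over a number of layers of order $\log\frac1{1-c}$. This is the law of equi-separation in a network that has learned nothing. The underlying fact, that centered layers shrink small correlations geometrically, is known from the study of kernel conditioning (Agarwal et al., 2021). As $c\to0$ the factor tends to one, in line with the absence of the law on raw data at initialization (He & Su, 2023).

## 6 Conclusion

We derived an exact law for class separation under untrained ReLU layers. It shows how low-rank features learned with WD gain FDR from one random layer and why further layers do not help. It also shows that the three standard measures can disagree. In a single untrained network, the trace ratio can worsen at every layer while NC1 improves at every layer and the FDR peaks after the first. These formulas give a baseline for layerwise measurements in trained networks.

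Our results concern population scatter matrices, Gaussian weights, and many classes. Regularity excludes a constant fraction of samples lying in the wrong cluster, so we account for the pattern of the reported experiments and not their numerical values. Proposition 1 assumes exact NC. For plain layers after the first, the FDR is determined only with a ridge that is removed after $C\to\infty$.

## References

- Agarwal, Awasthi, Kale. A deep conditioning treatment of neural networks. ALT, 2021.
- Alshammari, Wang, Ramanan, Kong. Long-tailed recognition via weight balancing. CVPR, 2022.
- Babadi, Sompolinsky. Sparseness and expansion in sensory representations. Neuron, 2014.
- Beaglehole, Súkeník, Mondelli, Belkin. Average gradient outer product as a mechanism for deep neural collapse. NeurIPS, 2024.
- Bosch, Panahi, Hassibi. Precise asymptotic analysis of deep random feature models. arXiv:2302.06210, 2023.
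- Cho, Saul. Kernel methods for deep learning. NeurIPS, 2009.
- Dang, Tran, Nguyen, Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU features model. ICML, 2024.
- Dirksen, Genzel, Jacques, Stollenwerk. The separation capacity of random neural networks. JMLR, 2022.
- El Karoui. The spectrum of kernel random matrices. Annals of Statistics, 2010.
- Fan, Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.
- Gawade, Fischer, Wolf, Szczurek. A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820, 2026.
- Hasegawa, Sato. Exploring weight balancing on long-tailed recognition problem. ICLR, 2024.
- He, Su. A law of data separation in deep learning. PNAS, 2023.
- Jacot, Şimşek, Spadaro, Hongler, Gabriel. Implicit regularization of random feature models. ICML, 2020.
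- Kothapalli, Tirer. Can kernel methods explain how the data affects neural collapse? TMLR, 2025.
- Liang, Zhang, Kwon, Yeung, Zou. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. NeurIPS, 2022.
- Liao, Couillet. On the spectrum of random features maps of high dimensional data. ICML, 2018.
- Liu, Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211, 2026.
- Louart, Liao, Couillet. A random matrix approach to neural networks. Annals of Applied Probability, 2018.
- McDonnell, Gong, Parvaneh, Abbasnejad, van den Hengel. RanPAC: Random projections and pre-trained models for continual learning. NeurIPS, 2023.
- Papyan, Han, Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
- Pham, Do, Abdullaev, Nguyen, Than. High-dimensional random projection for activation steering in language models. arXiv:2606.15092, 2026.
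- Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
- Rangamani, Lindegaard, Galanti, Poggio. Feature learning in deep classifiers through intermediate neural collapse. ICML, 2023.
- Schröder, Cui, Dmitriev, Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML, 2023.
- Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- Wang, Li, Yaras, Zhu, Balzano, Hu, Qu. Understanding deep representation learning via layerwise feature compression and discrimination. arXiv:2311.02960, 2023.
- Zarka, Guth, Mallat. Separation and concentration in deep networks. ICLR, 2021.

## A Appendix: Proof

### A.1 Notation and tools

By Borel–Cantelli, an $\tilde O$ bound holds almost surely as a deterministic bound. We may therefore condition on earlier layers and treat one plain layer with deterministic input. Until we pass to the limit, $Z,k_\beta,\kappa_\beta,b_\beta,w_\beta$ are defined with $\|\mu\|^2$ and $c_y$ in place of $\nu$ and $c$. Note that $1/8\le Z\le1$.

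Let $\mathcal H$ be the space of square-integrable functions of $(g,y)$. Define the orthogonal projections $\Pi_B\phi=\mathbb E[\phi\mid y]-\mathbb E\phi$ and $\Pi_W\phi=\phi-\mathbb E[\phi\mid y]$, with ranges $\mathcal H_B$ and $\mathcal H_W$. Let $M$ and $\Xi$ be the restrictions of $\phi\mapsto\mathbb E[u\phi]$ to these two spaces. Then $S_B=MM^*$ and $S_W=\Xi\Xi^*$. By (R1) and (R2), $M$ and $\Xi$ have operator norm $\tilde O(C^{-1/2})$ and Hilbert–Schmidt (HS) norm $O(1)$.

Let $\mathcal K$ and $\mathcal B_\beta$ be the operators on $\mathcal H$ with kernels $\langle u,u'\rangle$ and $n_\beta(c_y)\mathbf 1[y=y']$. The blocks of $\mathcal K$ are

$$\Gamma=M^*M,\qquad L=M^*\Xi,\qquad K=\Xi^*\Xi,$$

and $\mathcal B_\beta\Pi_W=0$. Inner products of operators are HS inner products, and $(\phi\otimes\phi')h=\langle\phi',h\rangle\phi$.

We use Gaussian concentration for Lipschitz functions and three further standard facts.

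- (T1) For a standard Gaussian vector $a$, a locally Lipschitz $h$, and $p\ge2$, we have $\|h(a)-\mathbb Eh(a)\|_{L^p}\le O(\sqrt p)\,\|\nabla h(a)\|_{L^p}$ (Pisier, 1986).
- (T2) For fixed $p\ge2$, an average of $m$ independent centered Hilbert-space-valued variables of $L^p$ norm at most $R$ has $L^p$ norm $O(R/\sqrt m)$ (the Marcinkiewicz–Zygmund inequality).
- (T3) Let $X_j$ be independent positive semidefinite $n\times n$ matrices of norm at most $R$, and let $\lambda=\lambda_{\min}(\sum_j\mathbb EX_j)$. Then $\mathbb P(\lambda_{\min}(\sum_jX_j)\le\lambda/2)\le ne^{-\lambda/(8R)}$ (Tropp, 2012).

### A.2 Lemmas

For a row $a$ of $A$, put $\zeta=\langle a,e\rangle$, $\beta=\|\mu\|\zeta$, and $\psi_\beta=Z^{-1/2}\mathbb E_U\operatorname{ReLU}(\beta+U)$. Define

$$f(g)=Z^{-1/2}\operatorname{ReLU}\langle a,g\rangle-\psi_\beta,\qquad s=\Pi_Bf,\qquad v=\Pi_Wf .$$

A subscript $j$ refers to row $j$, so that $\kappa_j=\kappa_{\beta_j}$, for example. The event $\max_j|\zeta_j|>\log C$ has probability below every power of $1/C$ and can be ignored.

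**Lemma 1.** *Conditionally on $\zeta$, and uniformly over $|\zeta|\le\log C$ and deterministic HS operators $B$,*

$$\langle f,Bf\rangle=\langle B,\kappa_\beta\mathcal K+\mathcal B_\beta\rangle+\tilde O(\|B\|_{\rm HS}/C),\qquad\|Bf\|=\tilde O(\|B\|_{\rm HS}/\sqrt C), \tag{5}$$

$$\|s\|^2=\kappa_\beta\operatorname{Tr}S_B+b_\beta+\tilde O(C^{-1/2}),\qquad\|v\|^2=\kappa_\beta\operatorname{Tr}S_W+w_\beta+\tilde O(C^{-1/2}). \tag{6}$$

*Proof.* Let $u_\perp=u-\langle e,u\rangle e$. Given $\zeta$, the preactivation $\langle a,g\rangle$ is Gaussian with mean $\beta_g=\beta+\zeta\langle e,u\rangle$ and standard deviation $\sigma_g=\|u_\perp\|$. By (R2), both $\beta_g-\beta$ and $\sigma_g-1$ are $\tilde O_*(C^{-1/2})$.

Let $\bar f(g)$ and $T(g,g')$ be the conditional mean and covariance of $f$. They are bounded by a polynomial in $\|u\|$, $\|u'\|$, and $\log C$. Samples with $\sigma_g\notin[1/2,2]$ have probability below every power of $1/C$, so they are negligible in every $L^p$. For the other samples, $\bar f$ and $T$ are uniformly Lipschitz in the means, standard deviations, and correlation of the preactivations. Hence, with errors $\tilde O_*(C^{-1/2})$,

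$$\bar f\approx0,\qquad T(g,g)\approx k_\beta(1),\qquad T(g,g')\approx k_\beta(c_y)\mathbf 1[y=y']. \tag{7}$$

The Hermite expansion gives the finer estimate

$$T(g,g')=Z^{-1}\Phi(\beta_g/\sigma_g)\,\Phi(\beta_{g'}/\sigma_{g'})\,\langle u_\perp,u'_\perp\rangle+O(\langle u_\perp,u_\perp'\rangle^2).$$

On $\{y\ne y'\}$ this equals $\kappa_\beta\langle u,u'\rangle+\tilde O_*(1/C)$. On $\{y=y'\}$, which has probability $\tilde O(1/C)$, (7) and (R2) give $T=\kappa_\beta\langle u,u'\rangle+n_\beta(c_y)+\tilde O_*(C^{-1/2})$. Hölder's inequality with a large exponent yields

$$\|T-\kappa_\beta\mathcal K-\mathcal B_\beta\|_{\rm HS}=\tilde O(1/C). \tag{8}$$

Since $\|\bar f\|^2=\tilde O(1/C)$, the same bound holds with $\mathbb E[f\otimes f\mid\zeta]$ in place of $T$.

For fixed $\zeta$, the map $a\mapsto f\in\mathcal H$ is Lipschitz with constant $\ell=(\|S\|_{\rm op}/Z)^{1/2}=\tilde O(C^{-1/2})$. By (T1), $\|T\|_{\rm op}=O(\ell^2)$, so $\mathbb E\|Bf\|^2=\tilde O(\|B\|_{\rm HS}^2/C)$. Gaussian concentration gives the second part of (5). The gradient of $\langle f,Bf\rangle$ has norm at most $\ell(\|Bf\|+\|B^*f\|)$, so (T1) and (8) give the first part.

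Next,

$$\mathbb E_a\big\|\mathbb E[f\mid y]\big\|^2=\mathbb E\big[T(g,g')\mathbf 1[y=y']/p_y\big]+\tilde O(1/C).$$

The weight $\mathbf 1[y=y']/p_y$ has mean one and is at most $\tilde O(C)$. By (7) and Hölder's inequality with a large exponent, the right side is $\mathbb Ek_\beta(c_y)+\tilde O(C^{-1/2})$. With the same error, $\operatorname{Tr}S_B\approx\mathbb Ec_y$, $\operatorname{Tr}S\approx1$, and $\mathbb E_a\|f\|^2\approx k_\beta(1)$. Also $\mathbb E_a\langle f,1\rangle^2=\tilde O(1/C)$. This proves (6) in expectation. As $\|s\|$ and $\|v\|$ are $\ell$-Lipschitz, (6) follows. ∎

**Lemma 2.** *If $C\le m\le C^{O(1)}$, the output is almost surely regular, with $c_k^+=\mathbb E_\beta k_\beta(c_k)$ and $\nu^+=\lim\mathbb E_\beta\psi_\beta^2>0$.*

*Proof.* By (5), $\langle f_j,1\rangle=\tilde O(C^{-1/2})$. Up to a fixed vector of norm $\tilde O(C^{-1/2})$, we therefore have $\mu^+=m^{-1/2}(\psi_j)_j$ and $u^+=m^{-1/2}(f_j(g))_j$.

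For fixed samples, apply (T2) to the averages over $j$ of $\psi_j^2$, $\psi_jf_j(g)$, $f_j(g)^2$, and $f_j(g)f_j(g')$, using $|f(g)|=O(1+|\langle a,u\rangle|)$. Then integrate over the samples and apply Markov's inequality. Each average is within $\tilde O_*(m^{-1/2})$ of its mean. By (7), these means are within $\tilde O_*(C^{-1/2})$ of $\mathbb E\psi_\beta^2$, $0$, $1$, and $c^+_y\mathbf 1[y=y']$, respectively. This proves (R2) and (R3).

For (R1), condition on the $\zeta_j$. Every unit vector $x\in\mathbb R^m$ satisfies

$$(m\,x^\top S^+x)^{1/2}\le\Big\|\sum_jx_j\bar f_j\Big\|+\Big\|\sum_jx_j(f_j-\bar f_j)\Big\| .$$

The first term is $\tilde O(\sqrt{m/C})$. The second has mean $O(1)$ by independence and is $\ell$-Lipschitz in $A$. Gaussian concentration and a $1/2$-net of size $5^m$ bound its supremum by $O(1+\ell\sqrt m)$ with probability at least $1-e^{-m}$. Thus $\|S^+\|_{\rm op}=\tilde O(1/C)$. ∎

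**Lemma 3.** *For $0<x<1$, the ratio $n_\beta(x)/n_\beta(1)$ is less than $x$, strictly increasing in $x$, and strictly decreasing in $|\beta|$. Consequently $c^+<c$, $\theta<\mathbb Ec/(1-\mathbb Ec)$, and $\theta_\beta$ strictly decreases when $|\beta|$ increases or $c$ decreases.*

*Proof.* By (1), the ratio is the mean of $(x-s)_+/(1-s)$ under the density on $(0,1)$ proportional to $(1-s)(1-s^2)^{-1/2}e^{-\beta^2/(1+s)}$. This integrand is less than $x$, increases with $x$, and is nonincreasing and nonconstant in $s$. Raising $|\beta|$ multiplies the density by a strictly increasing function of $s$, which lowers the mean by Chebyshev's covariance inequality. The consequences follow from $k_\beta(x)<xk_\beta(1)$ and $\theta_\beta/(1+\theta_\beta)=\mathbb E_cn_\beta(c)/n_\beta(1)$. ∎

### A.3 Proof of Theorem 1

Regularity of the output is Lemma 2. Put $\varepsilon=mC^{-3/2}$, so that $C^{-1/2}\le\sqrt m/C\le\varepsilon\le C^{-\eta}$. Let $F_C,Q_C$ denote the ridge profiles before the limit.

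Fix $z>0$, or $z=0$ if $\nu=0$. In both cases

$$\max_j\,(z+w_j)^{-1}=\tilde O(1),\qquad\frac1m\sum_j(z+w_j)^{-1}=O(1). \tag{9}$$

For $z=0$, this follows from $\|\mu\|\to0$, (T2), and the bound $w_\beta\ge e^{-\beta^2}w_0$, which is a consequence of (1).

Let $V:\mathcal H_W\to\mathbb R^m$ and $Y:\mathcal H_B\to\mathbb R^m$ have rows $v_j$ and $s_j$. Then $S_W^+=VV^*/m$ and $S_B^+=YY^*/m$. Define

$$G=(zI+VV^*)^{-1},\qquad R=I-V^*GV,\qquad\Theta=Y^*GV,\qquad\mathcal V=\operatorname{Tr}Y^*GY .$$

We have $F_C^+(z)=\mathcal V/m$ and $Q_C^+(z)=1-z\operatorname{Tr}G/m$. Moreover $0\preceq R\preceq I$, $\operatorname{rank}(I-R)\le m$, and $\|\Theta\|_{\rm HS}^2\le\mathcal V$.

Let $R_j,\Theta_j,\mathcal V_j$ be the same objects with row $j$ deleted. They are independent of $a_j$. Put $\hat s_j=s_j-\Theta_jv_j$. Block inversion gives $\gamma_j:=G_{jj}=(z+\langle v_j,R_jv_j\rangle)^{-1}$ and

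$$R=R_j-\gamma_j\,R_jv_j\otimes R_jv_j,\qquad\Theta=\Theta_j+\gamma_j\,\hat s_j\otimes R_jv_j,\qquad\mathcal V=\mathcal V_j+\gamma_j\|\hat s_j\|^2 . \tag{10}$$

It also shows that $V^*$ and $Y^*$ map the $j$th column of $G$ to $\gamma_jR_jv_j$ and $\gamma_j\hat s_j$. Hence

$$I-R=\sum_j\gamma_j\,R_jv_j\otimes v_j,\qquad\Theta=\sum_j\gamma_j\,\hat s_j\otimes v_j,\qquad\mathcal V=\sum_j\gamma_j\langle\hat s_j,s_j\rangle . \tag{11}$$

**Step 1: the diagonal of $G$.** Since $\|I-R_j\|_{\rm HS}\le\sqrt m$, Lemma 1 gives

$$\langle v_j,R_jv_j\rangle=\|v_j\|^2-\langle v_j,(I-R_j)v_j\rangle=w_j+\kappa_j\operatorname{Tr}KR_j+\tilde O(\varepsilon).$$

When $z=0$, we first read $R_j$ as the projection onto the orthogonal complement of the other rows. By (9) the right side is positive for all $j$, so the rows are linearly independent and $G$ exists.

Let $q=\operatorname{Tr}KR\in[0,2]$. The operator $R_j-R$ has rank at most one and norm at most one, so $|\operatorname{Tr}KR_j-q|\le\|K\|_{\rm op}$. Therefore

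$$\gamma_j=(z+w_j+\kappa_jq)^{-1}+\tilde O(\varepsilon). \tag{12}$$

Put $\tau=\sum_j\kappa_j\gamma_j$ and $t_C=m/\tau$. By (9), $\tau=O(m)$. A constant fraction of the rows have $\beta_j\ge0$ and hence $\kappa_j\ge1/4$, so $\tau\asymp m$.

The operators $B$ below depend on $\tau$. We apply Lemma 1 at all points of a deterministic grid of values of $\tau$ with mesh $C^{-10}$, and then round $\tau$. The rounding error is absorbed in the stated errors.

**Step 2: the value of $q$.** Take $B=K(I+\tau K)^{-1}$. Then $\|B\|_{\rm HS}^2\le\operatorname{Tr}K/\tau$ and $\tau\|BK\|_{\rm op}\le\|K\|_{\rm op}$. By (11) and (5),

$$\operatorname{Tr}B(I-R)=\sum_j\gamma_j\kappa_j\operatorname{Tr}(BKR_j)+\tilde O(\sqrt m/C)=\tau\operatorname{Tr}(BKR)+\tilde O(\varepsilon).$$

Since $B+\tau BK=K$, we obtain

$$q=\operatorname{Tr}B+\tilde O(\varepsilon)=t_CQ_C(t_C)+\tilde O(\varepsilon). \tag{13}$$

**Step 3: the value of $\langle\Theta,L\rangle$.** Let $N=1+\sqrt{\mathcal V/m}$. By (10), $\|\Theta_j\|_{\rm HS}\le N\sqrt m$, so Lemma 1 gives $\|\hat s_j\|=\tilde O(N\sqrt{m/C})$. For any deterministic $B'$ with $\|B'\|_{\rm HS}=\tilde O(C^{-1/2})$, (10) and (5) then give

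$$|\langle\Theta-\Theta_j,B'\rangle|\le\gamma_j\|\hat s_j\|\,\|B'R_jv_j\|=\tilde O(N\varepsilon). \tag{14}$$

Now take $B=L(I+\tau K)^{-1}$. Since $\|\Xi(I+\tau K)^{-1}\|_{\rm op}\le1/(2\sqrt\tau)$,

$$\|B\|_{\rm HS}=O(m^{-1/2}),\qquad\|\Theta_j^*B\|_{\rm HS}=\tilde O(NC^{-1/2}),\qquad\|\tau BK\|_{\rm HS}\le\|L\|_{\rm HS}=\tilde O(C^{-1/2}).$$

Using (11), then (5), and then (14) with $B'=\tau BK$,

$$\begin{aligned}\langle\Theta,B\rangle&=\sum_j\gamma_j\big(\langle s_j,Bv_j\rangle-\langle v_j,\Theta_j^*Bv_j\rangle\big)\\&=\sum_j\gamma_j\kappa_j\big(\langle L,B\rangle-\langle\Theta_j,BK\rangle\big)+\tilde O(N\varepsilon)\\&=\tau\langle L,B\rangle-\langle\Theta,\tau BK\rangle+\tilde O(N\varepsilon).\end{aligned}$$

We have $B+\tau BK=L$ and $\tau\langle L,B\rangle=\operatorname{Tr}[S_B\,\tau S_W(I+\tau S_W)^{-1}]$. Thus

$$\langle\Theta,L\rangle=\operatorname{Tr}S_B-t_CF_C(t_C)+\tilde O(N\varepsilon). \tag{15}$$

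**Step 4: the limit.** By (5) and (14), $\langle\Theta_jv_j,s_j\rangle=\kappa_j\langle\Theta,L\rangle+\tilde O(N\varepsilon)$. Substituting this, (6), and (15) into the last identity of (11) gives

$$\frac{\mathcal V}m=F_C(t_C)+\frac1m\sum_j\gamma_jb_j+\tilde O(N\varepsilon). \tag{16}$$

The two main terms are $O(1)$ and the left side equals $(N-1)^2$. Hence $N=O(1)$, and the error vanishes.

By (T2) and monotonicity in $q$, the averages over $j$ that arise from (12) converge to expectations over $\beta$, uniformly in $q\in[0,2]$. The functions $F_C,Q_C$ have derivatives $O(z^{-2})$, so they converge locally uniformly. By (12), (13), and the definition of $\tau$, every limit point of $t_C$ solves (3). The left side of (3) equals

$$\mathbb E_\beta\Big(\frac{z+w_\beta}{\kappa_\beta t}+Q(t)\Big)^{-1},$$

which is strictly increasing in $t$ and strictly decreasing in $z$. Hence the solution $t(z)$ is unique and increasing in $z$, and $t_C\to t(z)$.

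Equation (16) now gives the formula for $F^+$. The formula for $Q^+$ follows from $Q_C^+=1-\frac zm\sum_j\gamma_j$, (12), and (3). Continuity extends the almost sure statement from rational $z$ to all $z>0$. For $\nu=z=0$, (3) reads $\kappa_0t(1-Q(t))=w_0$, and (2) becomes (4). ∎

### A.4 Proof of Proposition 1

Nonnegative orthogonal vectors have disjoint supports. On the training set, neuron $i$ therefore equals a constant $h_i\ge0$ on one class $k(i)$ and zero elsewhere.

The weights that produce these activations form a closed convex set, on which only the penalty varies. A local minimizer must be the unique point of least norm in this set. If $h_i=0$, this point is zero. If $h_i>0$, the set is $h_i$ times a set that depends only on $k(i)$, so $\mathbf v_i=h_i\mathbf v^{(k(i))}$ for vectors $\mathbf v^{(k)}$ that depend only on the class.

Thus $g(x)=\sum_k\operatorname{ReLU}\langle\mathbf v^{(k)},\varphi(x)\rangle\,\hat\mu_k$, where the sum is over the nonzero training class means $\hat\mu_k$. ∎

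### A.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* (a) Since $Q_C\le r/m$, the first claim follows from (4). If $r=o(m)$, then $Q=0$, and (2) gives $\liminf\mathrm{FDR}^+/m\ge\mathbb E_\beta[b_\beta/(z+w_\beta)]$ for every $z>0$. Let $z\downarrow0$ and apply Lemma 3.

(b) Let $\sigma^2=1-\mathbb Ec$ and $\chi=\mathbb Ec/\sigma^2$. Then $1/Q(z)=1/\alpha+z/\sigma^2$, $F=\chi Q$, and $\mathrm{FDR}/m\to\chi\alpha$. Write $Q(t)=x/(1+x)$. The equation for $t$ in (4) becomes

$$\frac1\alpha=\frac{(1+x)(1-\omega x)}x=\frac1x+1-\omega-\omega x ,$$

so $\alpha$ is an increasing function of $x\in(0,1/\omega)$. By (4),

$$\lim\frac{\mathrm{FDR}^+}{\mathrm{FDR}}=\frac{x+\vartheta}{(1+x)\alpha}=1+\frac{\vartheta-\vartheta\omega x-\omega x^2}{x}.$$

This exceeds one for $x<x_*$ and is less than one for $x>x_*$. At $x=x_*$ it equals one, which identifies $\alpha_*$. Lemma 3 gives $\vartheta<1$, so $\alpha_*<1$. As $c\to1$, (1) gives $\omega\to1$ and $\vartheta\to1-2/\pi$. Hence $x_*\to0.4479\ldots$ and $\alpha_*\to0.5603\ldots$ ∎

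*Proof of Theorem 3.* (a) Let $\theta^{(l)}$ and $t_l$ belong to layer $l$. By Lemma 3, $\theta^{(l)}$ is strictly decreasing in $l$. By (2), for $z\ge0$,

$$(F_l-\theta^{(l)}Q_l)(z)=(F_{l-1}-\theta^{(l)}Q_{l-1})(t_l(z)). \tag{17}$$

Each $t_l$ is increasing and each $Q_l$ is nonincreasing. Induction therefore shows that $F_l-\theta^{(l)}Q_l$ is nonincreasing on $[0,\infty)$ for every $l\ge1$.

Put $t=t_{l+1}(0)$. Since $Q_l(0)=1$, we get $F_l(t)\le F_l(0)-\theta^{(l)}(1-Q_l(t))$. By (4), $Q_l(t)<1$ and

$$F_{l+1}(0)=F_l(t)+\theta^{(l+1)}(1-Q_l(t))<F_l(0).$$

For the limit, use $F(t)\le\mathbb Ec/t$ and $\kappa_0t\ge w_0$ in (4). This gives $F^+(0)\le(\kappa_0\mathbb Ec+b_0)/w_0=\mathbb Ec^+/w_0$. With depth, $w_0$ increases. Also $c^{(l)}\downarrow0$, because zero is the only fixed point of $k_0$ in $[0,1)$.

(b) Let $D_l=F_l-\theta Q_l$. Equation (17) holds for the first layer, so $D_1(z)\le F_1(0)-\theta$ for all $z$. At every later layer, Lemma 3 gives $\theta w_\beta>b_\beta$ for all $\beta$, and (2) gives

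$$D_l(z)=D_{l-1}(t)-\mathbb E_\beta\frac{\theta w_\beta-b_\beta}{z+w_\beta+\kappa_\beta tQ_{l-1}(t)} .$$

By induction, $D_l\le F_1(0)-\theta$ for all $l\ge1$. Since $tQ_{l-1}(t)\le1$ and $Q_l\le1$, we have for $l\ge2$ and $0<z\le1$

$$F_l(z)\le F_1(0)-\mathbb E_\beta\frac{\theta w_\beta-b_\beta}{1+w_\beta+\kappa_\beta}.$$

The gap is positive and independent of $z$. As $F_l$ is nonincreasing, the claim follows. ∎

### A.6 Proof of Theorem 4

If $\Gamma$ is invertible on $\mathcal H_B$, then $S_B^\dagger=M\Gamma^{-2}M^*$, and so $\mathrm{NC1}=\|\Gamma^{-1}L\|_{\rm HS}^2$.

Let $J$ be the compression of the kernel $\mathbf 1[y=y']$ to $\mathcal H_B$. Its quadratic form is $\sum_kp_k^2\phi_k^2$, so its eigenvalues are $C^{-1+o(1)}$. Every $\phi\in\mathcal H_B$ satisfies $\sum_kp_k\phi_k=0$. The condition on the means therefore gives $\|M\phi\|^2=c\sum_kp_k^2\phi_k^2$, that is, $\Gamma_0=cJ$.

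**Propagation of $\Gamma$ and $L$.** Put $\delta=m^{-1/2}+C^{-1}$. Apply (T2) conditionally on the $\zeta_j$, then (8), and then (T2) to the averages of $\kappa_j$ and $b_j$. This gives

$$\Big\|\frac1m\sum_jf_j\otimes f_j-\bar\kappa\mathcal K-\mathbb E_\beta\mathcal B_\beta\Big\|_{\rm HS}=\tilde O(\delta).$$

Since $\Gamma^+=\frac1m\sum_js_j\otimes s_j$ and $L^+=\frac1m\sum_js_j\otimes v_j$, we get $\Gamma^+\approx\bar\kappa\Gamma+\bar bJ$ and $L^+\approx\bar\kappa L$ with the same error. By Lemma 2 we can iterate. Let $h_l$ be the product of the first $l$ values of $\bar\kappa$. As $c^+=\bar\kappa c+\bar b$,

$$\|\Gamma_l-c^{(l)}J\|_{\rm HS}+\|L_l-h_lL_0\|_{\rm HS}=\tilde O(\delta). \tag{18}$$

**The smallest eigenvalue of $\Gamma_l$.** For $\phi\in\mathcal H_B$, the part of $\langle\phi,s\rangle$ that is odd in $a$ equals $\langle a,M\phi\rangle/(2\sqrt Z)$. Hence $\mathbb E[s\otimes s]\succeq\Gamma/4$.

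By (6), $\|s\|^2\le9$ outside an event of probability below every power of $1/C$. Truncating on this event changes the expectation negligibly. If $\lambda_{\min}(\Gamma)\ge C^{-1-o(1)}$, then (T3) gives $\lambda_{\min}(\Gamma^+)\ge\lambda_{\min}(\Gamma)/9$, except with probability at most $C\exp(-C^{\eta-o(1)})$. By induction, $\|\Gamma_l^{-1}\|_{\rm op}=\tilde O(C)$.

**The ratio.** We have the identity

$$\Gamma_l^{-1}L_l-\frac{h_l}{c^{(l)}}J^{-1}L_0=\Gamma_l^{-1}\Big[L_l-h_lL_0-\frac{h_l}{c^{(l)}}\big(\Gamma_l-c^{(l)}J\big)J^{-1}L_0\Big].$$

By (R1), $\|J^{-1}L_0\|_{\rm op}=\tilde O(1)$. By (18), the right side thus has HS norm $\tilde O(C\delta)$, and

$$\sqrt{\mathrm{NC1}_l}=\frac{h_l\,c}{c^{(l)}}\sqrt{\mathrm{NC1}_0}+\tilde O\big(C^{(1-\eta)/2}+1\big).$$

The error is $o(\sqrt{\mathrm{NC1}_0})$, which proves the first claim.

For centered layers, $Z=(\pi-1)/(2\pi)$ and $\bar\kappa=\pi/(2\pi-2)$. The bound on $1-c^{(l)}$ holds because $k_0$ is convex with $k_0(1)=1$ and $k_0'(1)=\pi/(\pi-1)$. ∎

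### A.7 Batch normalization

Consider BN before the ReLU, with population statistics, unit scale, and zero shift. Its output is that of a centered layer multiplied by $\Delta=\operatorname{diag}((a_j^\top Sa_j)^{-1/2})$. Since $\|S\|_{\rm HS}=\tilde O(C^{-1/2})$, (T1) gives $\|\Delta-I\|_{\rm op}=\tilde O(C^{-1/2})$.

Multiplication by $\Delta$ therefore preserves regularity. It leaves the FDR unchanged and replaces the ridge $zI$ by $z\Delta^{-2}$, so $F$ and $Q$ are unchanged. It changes $\Gamma$ and $L$ by $\tilde O(1/C)$ in HS norm, and it changes $\lambda_{\min}(\Gamma)$ by a factor $1+o(1)$. All statements about centered layers thus hold with BN. ∎
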